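\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\Lset}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Subtractive random forests with two choices:\\
a short proof of strong consistency for moderate tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-choice recommendation model of Calvillo, Devroye and Lugosi, each
positive integer $n$ points to $n-Z_n$ and $n-W_n$, where the delays are
i.i.d.\ positive integers. Their main theorem says that the number of
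non-positive integers reachable from $n$ tends to infinity almost surely,
provided that the delay is aperiodic with infinite mean and the minimum of two
delays has finite mean. We prove this in about a page, without aperiodicity,
using only the first Borel--Cantelli lemma and the convergence of non-negative
supermartingales. One further first-moment bound shows that infinite mean
alone gives divergence in probability.
\end{abstract}

\section{Introduction}

A recommendation system that draws its suggestions from a user's own history
may end up recycling a handful of topics. Calvillo, Devroye and Lugosi
\cite{CDL} examined this risk in a model where the user is repeatedly offered
two topics from random moments in the past and keeps the better one. Their
main result \cite[Theorem~6]{CDL} concerns aperiodic delays with moderately
heavy tails. For these, the topic kept at time $n$ is the best of a pool whose
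size tends to infinity almost surely.

This note gives a short, self-contained proof of that theorem. If the size of
the pool did not tend to infinity, then by looking at the smallest size that
recurs we would find one and the same pool occurring infinitely often. A
supermartingale shows that this cannot happen when the mean delay is infinite.

\subsection{The two-choice model}

Let $Z,W,Z_1,W_1,Z_2,W_2,\ldots$ be i.i.d.\ with values in
$\N=\{1,2,\ldots\}$, and write $q_i=\PP(Z=i)$ and $p_i=\PP(Z\ge i)$. Form a
directed graph on $\Z$ in which each $n\ge1$ sends edges to its
\emph{out-neighbours} $n-Z_n$ and $n-W_n$. The vertices $n\le0$ send no edges.
They stand for the topics and are called \emph{leaves}.

We keep the notation of \cite{CDL}. For $n\in\Z$, the set $T_n$ consists of
$n$ and all vertices reachable from $n$ by a directed path, and
\[
\Lset_n=T_n\cap\{0,-1,-2,\ldots\},\qquad
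\Lambda_n=|\Lset_n|,\qquad L_n=\min\Lset_n .
\]
The leaf sets $\Lset_n$ are finite and non-empty, and
\begin{equation}\label{eq:mono}
\Lset_m\subseteq\Lset_n\quad\text{whenever $m$ is an out-neighbour of $n$.}
\end{equation}
At time $n$ the user holds the best topic in $\Lset_n$. When the topics are
ranked at random, the system is called \emph{strongly consistent} in
\cite{CDL} if $\Lambda_n\to\infty$ almost surely, and \emph{weakly consistent}
if $\Lambda_n\to\infty$ in probability.

\subsection{Related work}

Keeping only the edges from $n$ to $n-Z_n$ gives the subtractive random forest
of Broutin, Devroye, Lugosi and Oliveira \cite{BDLO}. A stationary version of
this forest goes back to Hammond and Sheffield \cite{HS}.

The proof of strong consistency in \cite{CDL}, the only earlier one that we
know of, follows the path from $n$ that always takes the shorter edge, and
counts the vertices on it whose longer edge ends at a leaf. The
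Erd\H{o}s--Feller--Pollard renewal theorem gives the order of the mean of this
count, and a second-moment computation gives concentration. A Chernoff bound
on the degrees of the leaves turns the count of edges into a count of distinct
leaves. Finally, a regeneration property adapted from \cite{BDLO} upgrades
convergence in probability to almost sure convergence. None of these four
steps is used here.

Our starting point is that $L_n\to-\infty$ when $\E Z=\infty$
(Theorem~\ref{thm:left}). In substance this is known. It follows from the
finiteness of all trees in the one-choice forest, proved in
\cite[Theorem~3]{BDLO} for delays with full support, and by Baccelli,
Haji-Mirsadeghi and Khaniha \cite[Section~4]{BHK} for aperiodic delays. For
full support it is stated in \cite[Theorem~4]{CDL}. We prove it directly, so
that nothing rests on these results.

The supermartingale that we use is of a classical kind. It is an analogue,
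with Malthusian parameter zero, of Nerman's martingale for general branching
processes \cite{Nerman}. Its weights $p_i$ form the invariant measure of the
renewal chain, which also appears in the seed bank model of Blath, Gonz\'alez
Casanova, Kurt and Span\`o \cite{BGKS}. In Section~\ref{sec:heavy} we reveal
$T_n$ from the top down, a standard device for random acyclic graphs; see, for
example, Janson \cite{Janson}.

\subsection{Results}

As in \cite{CDL}, the tail of $Z$ is \emph{light} if $\E Z<\infty$,
\emph{moderate} if $\E Z=\infty$ but $\E\min(Z,W)<\infty$, and \emph{heavy} if
$\E\min(Z,W)=\infty$. We first recall two observations from
\cite[Theorems~2 and~3]{CDL}. They serve only to show that the hypotheses of
the theorems below are necessary.

\begin{proposition}[Calvillo, Devroye and Lugosi]\label{prop:neg}
If $\E Z<\infty$, then $\bigcup_{n\ge1}\Lset_n$ is almost surely finite. If
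$\E\min(Z,W)=\infty$, then almost surely $\Lambda_n\le2$ for infinitely many
$n\ge1$.
\end{proposition}

\begin{proof}
The expected number of edges ending at leaves is at most
$2\sum_n p_n=2\E Z$, which gives the first claim. The events
$\{\min(Z_n,W_n)\ge n\}$ are independent, their probabilities add up to
$\E\min(Z,W)$, and the $n$-th one implies $\Lambda_n\le2$. The second
Borel--Cantelli lemma gives the other claim.
\end{proof}

No assumption on the support of $Z$ is made in the next three theorems.

\begin{theorem}\label{thm:left}
If $\E Z=\infty$, then $L_n\to-\infty$ almost surely.
\end{theorem}

The main theorem is \cite[Theorem~6]{CDL} without the assumption of
aperiodicity.

\begin{theorem}\label{thm:main}
If $\E Z=\infty$ and $\E\min(Z,W)<\infty$, then $\Lambda_n\to\infty$ almost
surely.
\end{theorem}

The same method settles weak consistency.

\begin{theorem}\label{thm:weak}
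If $\E Z=\infty$, then $\Lambda_n\to\infty$ in probability.
\end{theorem}

\begin{remark}
Let $r_n$ be the probability that a random walk started at $0$, with steps
distributed as $Z$, visits $n$. For heavy tails, \cite[Theorem~7]{CDL} gives
the conclusion of Theorem~\ref{thm:weak} under the extra condition
$\sum_n r_n^2<\infty$. This condition can fail. If
$\sum_i q_iz^i=1-\sqrt{1-z}$, then $(p_{n+1})_{n\ge0}$ and $(r_n)_{n\ge0}$
both have generating function $(1-z)^{-1/2}$. Hence
$p_{n+1}=r_n\sim(\pi n)^{-1/2}$, and both $\E\min(Z,W)=\sum_np_n^2$ and
$\sum_nr_n^2$ are infinite.
\end{remark}

\subsection{Summary}

Together, these statements cover every distribution of the delay.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|c|}
\hline
 & light tails & moderate tails & heavy tails\\
\hline\hline
$L_n\to-\infty$ a.s. & no (Prop.~\ref{prop:neg})
 & yes (Thm.~\ref{thm:left}) & yes (Thm.~\ref{thm:left})\\
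\hline
$\Lambda_n\to\infty$ a.s. & no (Prop.~\ref{prop:neg})
 & yes (Thm.~\ref{thm:main}) & no (Prop.~\ref{prop:neg})\\
\hline
$\Lambda_n\to\infty$ in probability & no (Prop.~\ref{prop:neg})
 & yes (Thm.~\ref{thm:main}) & yes (Thm.~\ref{thm:weak})\\
\hline
\end{tabular}
\end{center}

Sections~\ref{sec:left} and~\ref{sec:moderate} make up the entire proof of the
main theorem. Section~\ref{sec:heavy} proves Theorem~\ref{thm:weak}, and
Section~\ref{sec:k} treats more than two choices.

\section{The leftmost leaf}\label{sec:left}

We use Doob's theorem that a non-negative supermartingale converges almost
surely to a finite limit.

\begin{proof}[Proof of Theorem~\ref{thm:left}]
Fix an integer $x\ge0$ and put $X_n=\IND\{L_n\ge-x\}$ for $n\in\Z$. It
suffices to show that, almost surely, $X_n=1$ for only finitely many $n$. We
have $X_n=0$ for $n<-x$, and $X_n\le X_{n-Z_n}$ for $n\ge1$ by
\eqref{eq:mono}. For $n\ge0$ define
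\[
M_n=\sum_{i\ge1}p_i\,X_{n+1-i},
\]
so that $0\le M_n\le n+x+1$. Since $p_1=1$ and $p_i-p_{i+1}=q_i$,
\begin{equation}\label{eq:incr}
M_n-M_{n-1}=X_n-\sum_{i\ge1}q_i\,X_{n-i},\qquad n\ge1 .
\end{equation}
The last sum is the conditional expectation of $X_{n-Z_n}$ given
$(Z_j,W_j)_{j<n}$. Thus $(M_n)$ is a non-negative supermartingale. Fix a
realization on which it has a finite limit.

Choose $d$ with $q_d>0$. If $X_{n-d}=1$ and $X_n=0$, then \eqref{eq:incr}
gives $M_n-M_{n-1}\le-q_d$, which happens only finitely often. So for all
large $n$, $X_{n-d}=1$ implies $X_n=1$. If $X_n=1$ for infinitely many $n$,
there is therefore an $a\ge1$ with $X_a=X_{a+d}=X_{a+2d}=\cdots=1$. Then
$M_{a+jd}\ge p_1+p_{1+d}+\cdots+p_{1+jd}$ for all $j\ge0$. As $(p_i)$ is
non-increasing,
\[
\lim_{n\to\infty}M_n\ \ge\ \sum_{j\ge0}p_{1+jd}
\ \ge\ \frac1d\sum_{i\ge1}p_i\ =\ \frac{\E Z}{d}\ =\ \infty ,
\]
a contradiction.
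\end{proof}

\section{Number of leaves}

\subsection{Moderate tails}\label{sec:moderate}

The passage from $L_n$ to $\Lambda_n$ is deterministic. For the main theorem
we need only the case $A=\N$ of the following lemma.

\begin{lemma}\label{lem:descent}
Fix a realization with $L_n\to-\infty$, and let $A\subseteq\N$ be infinite.
Suppose that every large enough $n\in A$ has an out-neighbour $f(n)\in A$, and
that $f(n)\to\infty$ along $A$. Then $\Lambda_n\to\infty$ along $A$.
\end{lemma}

\begin{proof}
Suppose that $\ell=\liminf_{n\to\infty,\,n\in A}\Lambda_n$ is finite. As the
$\Lambda_n$ are integers, $\Lambda_n=\ell$ for infinitely many $n\in A$, and
$\Lambda_n<\ell$ for only finitely many. Since $f(n)\to\infty$, there is an
$N$ such that $f(n)$ is defined and $\Lambda_{f(n)}\ge\ell$ for all $n\in A$
with $n>N$.

If such an $n$ has $\Lambda_n=\ell$, then the inclusion
$\Lset_{f(n)}\subseteq\Lset_n$ must be an equality. So $f(n)$ is a smaller
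element of $A$ with the same $\ell$ leaves, and we can repeat this step until
we reach $\{1,\ldots,N\}$. Hence $\Lset_n$ is one of
$\Lset_1,\ldots,\Lset_N$ for infinitely many $n$, which contradicts
$L_n\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(n)=n-\min(Z_n,W_n)$. Then
\[
\sum_{n\ge1}\PP\bigl(f(n)\le n/2\bigr)
=\sum_{n\ge1}\PP\bigl(2\min(Z,W)\ge n\bigr)=2\,\E\min(Z,W)<\infty .
\]
By the Borel--Cantelli lemma, almost surely $f(n)>n/2$ for all large $n$. By
Theorem~\ref{thm:left}, almost surely $L_n\to-\infty$. Now apply
Lemma~\ref{lem:descent} with $A=\N$.
\end{proof}

\subsection{Heavy tails}\label{sec:heavy}

For heavy tails we apply Lemma~\ref{lem:descent} to the vertices from which a
fixed interval $[1,K]$ can be reached. The other vertices are handled by the
next bound, which holds for every distribution of $Z$. The idea is that both
edges of the smallest positive vertex of $T_n$ end at leaves. At a vertex $m$
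far from the origin this has probability $p_m^2$, much less than the
probability $p_m$ that a given edge does so. Many leaves should therefore have
been found earlier.

\begin{lemma}\label{lem:explore}
For all $n,K,\ell\in\N$,
\[
\PP\bigl(\Lambda_n\le\ell,\ T_n\cap[1,K]=\emptyset\bigr)
\le(2\ell+1)\,p_{K+1}.
\]
\end{lemma}

\begin{proof}
For $1\le m\le n$, let $F_m$ be the set of leaves that are out-neighbours of
vertices in $T_n\cap(m,n]$. Thus
$\emptyset=F_n\subseteq\cdots\subseteq F_1\subseteq\Lset_n$. The set $F_m$ and
the event
\[
B_m=\{m\in T_n,\ |F_m|\le\ell\}
\]
are determined by $(Z_j,W_j)_{j>m}$, which is independent of $(Z_m,W_m)$.

Call $m$ an \emph{exit} if $B_m$ occurs and $Z_m\ge m$. An exit is \emph{old}
if the leaf $m-Z_m$ belongs to $F_m$, and \emph{new} otherwise. If
$m_1>\cdots>m_s$ are new exits, then the leaves $m_t-Z_{m_t}$ with $t<s$ are
distinct elements of $F_{m_s}$, a set of size at most $\ell$. So there are at
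most $\ell+1$ new exits.

Let $F$ be the largest of the nested sets $F_m$ that have at most $\ell$
elements. On $B_m$ we have $F_m\subseteq F$. By the independence noted above,
the expected number of old exits is
\[
\E\sum_{m=1}^n\IND_{B_m}\sum_{i\in F_m}q_{m-i}
\ \le\ \E\sum_{i\in F}\sum_{m=1}^nq_{m-i}\ \le\ \E|F|\ \le\ \ell .
\]
Counting both kinds of exit, we obtain
\begin{equation}\label{eq:exits}
\sum_{m=1}^n\PP(B_m)\,p_m\le2\ell+1 .
\end{equation}

Now suppose that $\Lambda_n\le\ell$ and $T_n\cap[1,K]=\emptyset$, and let $m$
be the smallest positive element of $T_n$. Then $K<m\le n$, the event $B_m$
occurs, and $Z_m,W_m\ge m$. By the union bound and \eqref{eq:exits}, the
probability of this is at most
\[
\sum_{K<m\le n}\PP(B_m)\,p_m^2\le(2\ell+1)\,p_{K+1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Fix $K,\ell\in\N$ and let $A=\{n\ge1:T_n\cap[1,K]\ne\emptyset\}$. Every
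$n\in A$ with $n>K$ has an out-neighbour $f(n)\in A$: take the first step of a
path from $n$ to $[1,K]$. The expected number of edges into any given vertex
is at most $2\sum_iq_i=2$, so almost surely $f$ takes each value only finitely
often. Its values are positive, so $f(n)\to\infty$ along $A$ if $A$ is
infinite.

By Theorem~\ref{thm:left} and Lemma~\ref{lem:descent}, almost surely only
finitely many $n\in A$ have $\Lambda_n\le\ell$ (this is trivial when $A$ is
finite). In particular, $\PP(\Lambda_n\le\ell,\ n\in A)\to0$. With
Lemma~\ref{lem:explore}, this gives
\[
\limsup_{n\to\infty}\PP(\Lambda_n\le\ell)\le(2\ell+1)\,p_{K+1}.
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Generalization to $k$ choices}\label{sec:k}

In the $k$-choice model of \cite{CDL}, the out-neighbours of $n\ge1$ are
$n-Z_n^{(1)},\ldots,n-Z_n^{(k)}$, where all delays are independent copies of
$Z$. The quantities $L_n$ and $\Lambda_n$ are defined as before.

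\begin{theorem}
Let $k\ge2$ and $\E Z=\infty$. In the $k$-choice model, $L_n\to-\infty$ almost
surely and $\Lambda_n\to\infty$ in probability. If in addition
$\E\min_{j\le k}Z_1^{(j)}<\infty$, then $\Lambda_n\to\infty$ almost surely.
\end{theorem}

\begin{proof}
Adding edges to the two-choice graph can only enlarge the leaf sets, so the
first two claims follow from Theorems~\ref{thm:left} and~\ref{thm:weak}.
Lemma~\ref{lem:descent} uses only \eqref{eq:mono} and the fact that edges
point to smaller integers, so it remains valid. The proof of
Theorem~\ref{thm:main} then applies with $f(n)=n-\min_{j\le k}Z_n^{(j)}$.
\end{proof}

\section{Conclusion}

Each of the two conditions that define moderate tails is used once in the
proof of strong consistency. Because $\E Z=\infty$, no leaf set occurs
infinitely often. Because $\E\min(Z,W)<\infty$, every large vertex inherits
the leaves of another large vertex. Together these facts force the leaf sets
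to grow.

The argument gives no rate of growth for $\Lambda_n$. Nor does it address the
tightness of the rightmost leaf $\max\Lset_n$ for heavy tails, a question left
open in \cite{CDL}.

\begin{thebibliography}{9}

\bibitem{BHK}
F.~Baccelli, M.-O.~Haji-Mirsadeghi and S.~Khaniha.
Coupling from the past for the null recurrent Markov chain.
\emph{Annals of Applied Probability}, 34:3631--3664, 2024.

\bibitem{BGKS}
J.~Blath, A.~Gonz\'alez Casanova, N.~Kurt and D.~Span\`o.
The ancestral process of long-range seed bank models.
\emph{Journal of Applied Probability}, 50:741--759, 2013.

\bibitem{BDLO}
N.~Broutin, L.~Devroye, G.~Lugosi and R.~I.~Oliveira.
Subtractive random forests.
\emph{ALEA}, 21:575--591, 2024.

\bibitem{CDL}
F.~Calvillo, L.~Devroye and G.~Lugosi.
Subtractive random forests with two choices.
arXiv:2405.10455, 2024.

\bibitem{HS}
A.~Hammond and S.~Sheffield.
Power law P\'olya's urn and fractional Brownian motion.
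\emph{Probability Theory and Related Fields}, 157:691--719, 2013.

\bibitem{Janson}
S.~Janson.
The number of descendants in a random directed acyclic graph.
arXiv:2302.12467, 2023.

\bibitem{Nerman}
O.~Nerman.
On the convergence of supercritical general (C-M-J) branching processes.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
57:365--395, 1981.

\end{thebibliography}

\end{document}
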